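# The Memory Needed to Execute a MAXQ Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A MAXQ hierarchy is both a program with a call stack and a representation of a value function. This paper asks how much of the stack the value function can replace. A controller is given all of the MAXQ value tables, and it must earn at least as much as hierarchical execution. The paper determines, for every call graph $G$, the exact number of memory states that such a controller needs in the worst case. The answer is a count of paths, $\mu(G)$, which lies between $1$ and $2^{n-1}$ for a graph with $n$ subtasks. A simple method, trimmed execution, attains it. With one memory state fewer, every method can lose an arbitrarily large amount of reward. The paper then shows that the same number governs execution with a model. With $m$ memory states, about $\mu(G)/m$ simulator calls per step are necessary and sufficient, up to polynomial factors. Finally, under the Strong Exponential Time Hypothesis, the trade-off persists on the worst graphs even when the controller can read the code of the environment.

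## 1 Introduction

An agent that follows a hierarchical policy must remember which subtasks are in progress. There are several reasons to want it to remember less: (a) a subtask chosen earlier may no longer be appropriate, (b) a policy that depends only on the current state is easier to inspect and to imitate, and (c) a Markov Decision Problem (MDP) always has an optimal policy with no memory at all.

Previous research has treated the stack in three ways. The first is to keep all of it, as in the call-and-return execution of Dayan and Hinton (1993), Parr and Russell (1998), and the MAXQ method of Dietterich (1998, 2000).

The second is to discard it at every step and choose again from the root. This is *polling*, which goes back to Kaelbling (1993). Dietterich (1998, Theorem 4) argued informally that polling a MAXQ hierarchy never loses value. For two levels, this is the content of the interruption theorem of Sutton, Precup, and Singh (1999). For deeper hierarchies, the closest work to ours is that of Liu and Jing (2026). They give a multilevel example in which choosing again from above does lose value. They also prove that no loss occurs if the top task chooses optimally and can itself call every child of each of its descendants.

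The third is to compute a Markov policy from additional information, such as state-action frequencies (Derman & Strauch, 1966) or the values of a suitably closed family of policies (Barreto et al., 2017; Thakoor et al., 2022). MAXQ does not store this information.

These results evaluate particular execution rules. They do not say whether some better rule could recover from the value tables what polling throws away, or how much must be remembered if none can. We answer this question for every graph and over all execution rules. Call a subtask *shallow* if the root can call it directly. Take all possible stacks, delete from each the shallow subtasks at its root end, and let $\mu(G)$ be the number of distinct results. We prove that exactly $\mu(G)$ memory states are needed. The known guarantees for polling belong to the case $\mu(G)=1$.

We begin with an example and a formal statement of the problem. Section 3 gives an algorithm that uses $\mu(G)$ memory states, and Section 4 proves that no algorithm uses fewer. Section 5 determines how much memory can be saved by planning with a model.

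## 2 Executing a MAXQ Hierarchy

The difficulty can be seen in the following Labyrinth Problem. An agent is led inward through $d$ rooms along a route $x\in\{L,R\}^d$ with $x_1=L$, and it must then retrace the route.

The states are $\mathrm{in}(k,c)$ for $1\le k\le d$ and $c\in\{L,R\}$ (omitting $\mathrm{in}(1,R)$), together with $\mathrm{out}(k)$ and $\mathrm{lost}(k)$ for $0\le k\le d$, and an end state. We call $k$ the level of the state. The agent starts in $\mathrm{in}(1,L)$.

- In $\mathrm{in}(k,c)$, the only action is Turn$(k,c)$. It is free, and it leads to $\mathrm{in}(k+1,x_{k+1})$, or to $\mathrm{out}(d)$ if $k=d$.
- In $\mathrm{out}(k)$ and $\mathrm{lost}(k)$ with $k\ge1$, the actions Turn$(k,L)$ and Turn$(k,R)$ cost 1, and going straight, Turn$(k,S)$, is free. Turn$(k,x_k)$ leads from $\mathrm{out}(k)$ to $\mathrm{out}(k-1)$. All other cases lead to $\mathrm{lost}(k-1)$.
- At level 0, the action Leave ends the episode. It is free in $\mathrm{out}(0)$ and has a large cost $\Lambda$ in $\mathrm{lost}(0)$.

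In the MAXQ graph, Root has the children Leave and Tour. Tour runs until level 0, and its children are the three subtasks Room$(1,c)$ with $c\in\{L,R,S\}$. The children of Room$(k,c)$ are Turn$(k,c)$ and, if $k<d$, the three subtasks Room$(k+1,\cdot)$. Room$(k,c)$ can run in $\mathrm{in}(k,c)$, $\mathrm{out}(k)$, $\mathrm{lost}(k)$, and all states of higher level.

Under hierarchical execution, the walk inward pushes Room$(1,x_1),\ldots,$ Room$(d,x_d)$. These subtasks retrace the route as they return, for a total reward of $-d$.

The value tables, however, contain no trace of the route. Tour and the Room subtasks pay the same whether or not the agent is lost, so their tables do not depend on $x$, and they call the straight child whenever they have a choice. Root's completion value for Tour is therefore $0$ at the start state and $-\Lambda$ everywhere else, for every $x$.

Now suppose that a deterministic controller, built from these tables, has fewer than $2^{d-1}$ memory states. Two routes bring it to $\mathrm{out}(d)$ with the same memory, and on one of them it gets lost. Exponentially many memory states are thus needed, although the MDP has $4d+2$ states and each subtask has two exits.

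We now give the general definitions, following Dietterich (1998). A *call graph* $G$ is a directed acyclic graph of composite Max nodes. It has a root $0$ and subtasks $1,\ldots,n$, with $n\ge1$, all reachable from the root. The nodes are numbered so that parents precede their children. A parameterized node counts once for each parameter value. An *instance* on $G$ consists of the following.

- A finite undiscounted MDP with a set $T_0$ of end states. The available primitive actions may depend on the state.
- A set of primitive children and a terminal set $T_i\supseteq T_0$ for each node $i$. Node $i$ is *active* in $s$ if $s\notin T_i$. A subtask is available to its parents when it is active.
- A hierarchical policy $\pi$, where $\pi_i(s)$ is an available child of $i$ whenever $i$ is active in $s$.

A called subtask keeps choosing children until control returns to it in one of its terminal states. Let $V_i(s)$ be the expected reward of a call to $i$ in state $s$, and let $P_i(s'|s)$ be the probability that the call returns in $s'$. The same notation applies to a primitive action. With $V_i=0$ on $T_i$, the MAXQ decomposition is

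$$Q_i(s,a)=V_a(s)+C_i(s,a),\qquad C_i(s,a)=\sum_{s'}P_a(s'|s)V_i(s'),\qquad V_i(s)=Q_i(s,\pi_i(s)).$$

We make two assumptions. First, all policies of the MDP are proper, as in Dietterich's convergence theorem. It follows that the expected episode length is finite under every strategy, with or without memory (Bertsekas & Tsitsiklis, 1996). Second, the root is greedy:

$$Q_0(s,a)\le V_0(s)\quad\text{for every available child } a \text{ of the root}.\tag{1}$$

Every recursively optimal policy satisfies (1), whatever pseudo-rewards are used to train subtasks $1,\ldots,n$.

An *executor* is given the graph, the states, the available actions, the primitive children, the terminal sets, the policy $\pi$, and every entry of the tables $V$ and $C$. It is not given the transition probabilities. From this information it builds a controller. A controller with $m$ *memory states* has a memory $u\in\{1,\ldots,m\}$, an initial value for it, and a possibly randomized rule that maps $(s,u)$ to a primitive action and a new memory state. No limit is placed on computation.

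The *loss* of an executor from a start state $s$ is $V_0(s)$ minus its expected total reward. The executor is *safe* on $G$ if its loss is at most zero from every state of every instance on $G$. Hierarchical execution is safe, and it uses one memory state per stack. Polling uses one memory state in all.

## 3 An Execution Algorithm

A subtask is *shallow* if it is a child of the root, and *deep* otherwise. A *stack* is a directed path $(k_1,\ldots,k_h)$ of subtasks that is empty or begins with a shallow subtask. For any path $K$ of subtasks, let $\mathrm{trim}(K)$ be the result of deleting the longest prefix of shallow subtasks. A shallow subtask that comes after a deep one is kept. Define

$$D(G)=\{\mathrm{trim}(K):K\text{ is a stack}\},\qquad \mu(G)=|D(G)|.$$

The nonempty members of $D(G)$ are the paths that begin at a deep subtask with a shallow parent. Hence $\mu(G)$ can be computed in one pass over the graph:

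$$\mu(G)=1+\sum_{\substack{b\text{ deep, with a}\\ \text{shallow parent}}}N(b),\qquad N(i)=1+\sum_{j:\,i\to j\text{ in }G}N(j).\tag{2}$$

For a tree, $\mu$ is one more than the number of deep subtasks. For Dietterich's Taxi graph, $\mu=6$, since it is enough to remember which of the five Navigate subtasks, if any, is running.

The largest value occurs for the graph $G_n$ with the edge $0\to1$ and all edges $i\to j$ for $1\le i<j\le n$. Here every subset of $\{2,\ldots,n\}$ is a trimmed stack, so $\mu(G_n)=2^{n-1}$. No graph has more, because node 1 never appears in a trimmed stack. If the root of $G_n$ is also allowed to call every subtask, there are $2^n$ stacks but $\mu=1$.

For any path $K$ of subtasks and any $s\notin T_0$, let Step$(s,K)$ be the following procedure.

1. While $K$ is nonempty and its last node is inactive in $s$, remove that node.
2. Start at the last remaining node, or at the root if none remains. Follow $\pi$, appending each subtask chosen, until a primitive action $a$ is chosen.
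3. Return $a$ and the resulting path $K'$.

Hierarchical execution iterates Step from the empty path. *Trimmed execution* does the same, except that it stores $\mathrm{trim}(K')$ in place of $K'$. In other words, it polls the root unless a deep subtask is in progress.

To analyze it, let $W(s,K)$ be the expected total reward of iterating Step from $(s,K)$ without trimming. Then $W(s,\emptyset)=V_0(s)$, and $W$ is zero at end states.

**Lemma 1** *Let $\sigma\in D(G)$ and $(a,K')=\mathrm{Step}(s,\sigma)$. Then $\mathrm{trim}(K')\in D(G)$, and*

$$W(s,\sigma)\le \mathbb E\big[r+W(s',\mathrm{trim}(K'))\big],\tag{3}$$

*where $r$ and $s'$ are the reward and state that result from performing $a$ in $s$.*

**Proof:** If some node of $\sigma$ survives the removals, then $K'$ is a path with the same first node as $\sigma$, so $\mathrm{trim}(K')=K'\in D(G)$. Otherwise $K'$ is a stack. This proves the first claim.

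By definition, $W(s,\sigma)=\mathbb E[r+W(s',K')]$. It is therefore enough to show that $W(\cdot,K)\le W(\cdot,\mathrm{trim}(K))$ for every path $K$. For each subtask $i$, define a monotone operator on functions of the state:

$$(\mathcal B_if)(s)=\begin{cases}f(s)&s\in T_i\\ V_i(s)+\sum_{s'}P_i(s'|s)f(s')&s\notin T_i.\end{cases}$$

Starting from the path $(K,i)$, Step runs $i$ to completion without consulting $K$, and then continues from $K$. Hence $W(\cdot,(K,i))=\mathcal B_iW(\cdot,K)$, and so

$$W(\cdot,(k_1,\ldots,k_h))=\mathcal B_{k_h}\cdots\mathcal B_{k_1}V_0.$$

If $i$ is shallow and active in $s$, then $(\mathcal B_iV_0)(s)=Q_0(s,i)$. Thus (1) gives $\mathcal B_iV_0\le V_0$ for every shallow $i$. If $k_1,\ldots,k_g$ is the deleted prefix, monotonicity gives $\mathcal B_{k_g}\cdots\mathcal B_{k_1}V_0\le V_0$. Applying the remaining operators to both sides finishes the argument. **End of Proof.**

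**Theorem 1** *Trimmed execution is safe on $G$ and uses $\mu(G)$ memory states.*

**Proof:** By Lemma 1, the memory $\sigma_t$ stays in $D(G)$. Iterating (3) gives

$$V_0(s_0)=W(s_0,\emptyset)\le\mathbb E\big[r_0+\cdots+r_{t-1}+W(s_t,\sigma_t)\big].$$

The function $W$ is bounded and vanishes once the episode ends, and the episode has finite expected length. Letting $t\to\infty$ proves the theorem. **End of Proof.**

This is the usual policy improvement argument behind interruption (Sutton et al., 1999). Notice that trimmed execution consults only $\pi$ and never reads a value. One might expect that an executor which studied the tables could save more memory. The next section shows that it cannot.

## 4 A Matching Lower Bound

**Theorem 2** *Let $G$ be any call graph and $\Lambda$ any positive integer. For every executor with $m$ memory states, there is an instance on $G$ and a start state from which the loss exceeds*

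$$\Lambda\left(1-\frac{m}{\mu(G)}\right)-1.$$

*The instance is deterministic, its episodes have at most $2n+1$ steps, and $\pi$ is its unique recursively optimal policy. Consequently, the least number of memory states of a safe executor on $G$ is exactly $\mu(G)$.*

As in the Labyrinth, we will bring the controller to a common state from which different instances require different behavior. This is the classical way to bound the size of an automaton, and Yamin et al. (2026) apply it to agents that must work in several domains. The work here lies in separating *every* pair of trimmed stacks, in an arbitrary graph, while keeping *every* table entry fixed. This includes the root's entries, which record the outcome of whole episodes.

Since node numbers increase along a path, we identify a path with its set of nodes. For any $U\subseteq\{1,\ldots,n\}$, let $\mathrm{trim}(U)$ consist of the least deep element of $U$ and all larger elements of $U$. It is empty if $U$ has no deep element. This agrees with the earlier definition on paths. With $\min\emptyset=n+1$, it has two properties:

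- **(T1)** If $U'\subseteq U$, then $\mathrm{trim}(U')\subseteq\mathrm{trim}(U)$.
- **(T2)** If $1\le i<\min U$, then $\mathrm{trim}(U\cup\{i\})$ equals $U\cup\{i\}$ when $i$ is deep and $\mathrm{trim}(U)$ when $i$ is shallow.

Let $w(U)=\sum_{i\in U}2^{-i}$. This function is injective and takes values in $[0,1)$.

Let $\mathcal F$ be a family of subsets of $\{1,\ldots,n\}$ that contains $\emptyset$ and is closed under taking subsets. We define the *lock instance* $I(\mathcal F)$. Each subtask $i$ has one primitive child, Press$(i)$, and the root has one, Quit. Besides the end state, there are two kinds of states.

*Lock states* are pairs $(U,f)$, where $U\subseteq\{1,\ldots,n\}$ records the buttons pressed and $f\in\{\text{live},\text{decoy},\text{jammed}\}$. The active nodes are those with $i<\min U$, and exactly their primitive children are available.

- Press$(i)$ has reward $-2^{-i}$ and adds $i$ to $U$. If $f$ is live, $i$ is deep, and $U\cup\{i\}\notin\mathcal F$, then $f$ becomes jammed. Otherwise $f$ is unchanged.
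- Quit ends the episode. Its reward $\rho(U,f)$ is $-\Lambda$ if $f$ is jammed and $\Lambda\,|\mathrm{trim}(U)|$ otherwise.

*Entry states* are written $x(K,j)$, where $K=(k_1,\ldots,k_h)$ is a nonempty stack and $1\le j\le h$. The active nodes are $0,k_1,\ldots,k_j$. The only available primitive action is Press$(k_j)$, and here it has reward 0.

- If $j<h$, it leads to $x(K,j+1)$.
- If $j=h$, it leads to $z=(\emptyset,\text{live})$ when $\mathrm{trim}(K)\in\mathcal F$, and to $(\emptyset,\text{decoy})$ otherwise.

Every episode ends within $2n+1$ steps. By (T2) and the rule for jamming,

$$\text{every live state }(U,\text{live})\text{ reachable from }z\text{ has }\mathrm{trim}(U)\in\mathcal F.\tag{4}$$

Two features hide $\mathcal F$ from the root's tables. Only deep subtasks can jam the lock, and the root cannot call them directly. And a stack that would jam the lock is sent to the decoy, where it earns the same reward as if it had been accepted.

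**Lemma 2** *The lock instance $I(\mathcal F)$, without pseudo-rewards, has a unique recursively optimal policy. This policy and its tables do not depend on $\mathcal F$, and each entry can be computed in time polynomial in $n$ and $\log\Lambda$. For every nonempty stack $K$,*

$$V_0(x(K,1))=\Lambda\,|\mathrm{trim}(K)|-w(K)>\Lambda\,|\mathrm{trim}(K)|-1.\tag{5}$$

**Proof:** No lock state leads to an entry state, so we treat the lock states first. We show by downward induction on $i\ge1$ that an active subtask $i$ chooses Press$(i)$.

By induction, a call to a child subtask $c$ executes Press$(c)$ and returns. This costs $2^{-c}$ and leaves $i$ active, since $i<c$. Node $i$ can terminate only by executing Press$(i)$, so its unique optimal choice is to do so at once. Therefore

$$V_i(s)=-2^{-i},\qquad C_i(s,\mathrm{Press}(i))=0,\qquad C_i(s,c)=-2^{-i}.$$

When the root calls a subtask $c$, that subtask is shallow. The call costs $2^{-c}$ and changes neither $f$ nor, by (T2), $\mathrm{trim}(U)$. Hence the root's unique optimal choice is Quit, and

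$$V_0(s)=\rho(s),\qquad C_0(s,\mathrm{Quit})=0,\qquad C_0(s,c)=\rho(s).$$

None of these values depends on $\mathcal F$, and neither do the rewards of the primitive actions.

Now fix an entry state $x=x(K,j)$, and call an active subtask $i$ there. Whatever choices are made, they form a path from $i$ to $k_j$ within $\{k_1,\ldots,k_j\}$, because only $k_j$ has an available primitive child. In each later entry state $x(K,l)$, the only available child of $k_{l-1}$ is $k_l$. So the call reaches the lock with a path $J\subseteq K$ of running subtasks, where $\min J=i$. These subtasks press their buttons in decreasing order. The call earns $-w(J)$ and returns in a state $(J,f)$.

This state is not jammed. That is clear if the call entered the decoy. Otherwise $\mathrm{trim}(K)\in\mathcal F$. A set formed by a deep press is a subset of $K$ and equals its own trim, by (T2). By (T1), it is a subset of $\mathrm{trim}(K)$, so it belongs to $\mathcal F$.

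We can now determine the optimal choices at $x$, and the resulting paths $J_i$, by downward induction on $i$. Node $k_j$ has no choice. Its path is $J_{k_j}=\{k_j,\ldots,k_h\}$, and its value and its completion value both equal $-w(J_{k_j})$. For any other active node and any active child $c$ of that node,

$$Q_i(x,c)=-w(J_c)-2^{-i}\quad(i\ge1),\qquad Q_0(x,c)=-w(J_c)+\Lambda\,|\mathrm{trim}(J_c)|.$$

In each formula the first term is $V_c(x)$ and the second is the completion value. Different children have different sets $J_c$, because $\min J_c=c$. Since $w$ is injective with values in $[0,1)$ and $\Lambda$ is an integer, the best child $c$ is unique. For $i\ge1$ we then have $J_i=\{i\}\cup J_c$.

This recursion takes polynomial time and does not involve $\mathcal F$. For $j=1$, the root must call $k_1$, and $J_{k_1}=K$. This gives (5). **End of Proof.**

In these instances no node terminates before the subtasks it has called. The lower bounds therefore also hold under the convention that a terminated ancestor aborts its descendants.

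**Proof of Theorem 2:** By Lemma 2, the executor builds the same controller for all lock instances. Say that a run *opens* $\sigma$ if it executes Quit in a live state with $\mathrm{trim}(U)=\sigma$.

For each $\sigma\in D(G)$, choose a nonempty stack $K_\sigma$ with $\mathrm{trim}(K_\sigma)=\sigma$. For $\sigma=\emptyset$, take the stack $(1)$. Let $I_\sigma$ be the lock instance whose family consists of all subsets of $\sigma$, and start it in $x(K_\sigma,1)$. The controller has no choice of action until it reaches $z$. Let $p_\sigma$ be the probability that it then opens $\sigma$.

Let $I_*$ be the lock instance whose family contains all sets, so that a live lock never jams. Let $\beta_u(\sigma)$ be the probability that the controller opens $\sigma$ in $I_*$ when started in $z$ with memory $u$. A run opens at most one set, so $\sum_\sigma\beta_u(\sigma)\le1$.

A run from $z$ that opens $\sigma$ in $I_\sigma$ never jams. It is therefore also a run of $I_*$, with the same probability. Conditioning on the memory at $z$, we obtain $p_\sigma\le\max_u\beta_u(\sigma)$. Hence

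$$\sum_{\sigma\in D(G)}p_\sigma\le\sum_{u=1}^m\sum_{\sigma\in D(G)}\beta_u(\sigma)\le m,$$

and some $\sigma$ has $p_\sigma\le m/\mu(G)$.

A run of $I_\sigma$ that opens $\sigma$ earns at most $\Lambda|\sigma|$. Any other run either jams or, by (4), quits with $\mathrm{trim}(U)$ a proper subset of $\sigma$. In both cases it earns at most $\Lambda(|\sigma|-1)$. The expected reward is thus at most $\Lambda|\sigma|-\Lambda(1-p_\sigma)$, and comparison with (5) gives the stated loss.

If $m<\mu(G)$, this loss grows without bound in $\Lambda$. Theorem 1 supplies the matching executor. **End of Proof.**

## 5 Execution with a Model

An executor that knew the transitions and had unlimited time could solve the MDP and dispense with memory. This raises the question of how much planning is needed to replace a given amount of memory.

Suppose first that the controller has a *simulator*, which returns a reward and a next state for any state and available action. Within a step, the controller may make adaptive simulator calls and use unlimited scratch space. Only its memory state is carried to the next step.

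Assume that episodes have at most $H$ steps and that the total reward from any given state lies in an interval of length $\Delta$. The executor is told $H$ and $\Delta$.

**Theorem 3** *Let $1\le m\le\mu(G)$ and $b=\lceil\mu(G)/m\rceil$. For deterministic instances, there is a safe executor with $m$ memory states that makes at most $bH$ simulator calls per step. For stochastic instances and any $\varepsilon>0$, there is an executor with $m$ memory states and loss at most $\varepsilon$ that makes at most $bH\lceil 2H^2\Delta^2\ln(2b)/\varepsilon^2\rceil$ calls per step.*

**Proof:** Partition $D(G)$ into nonempty blocks $D_1,\ldots,D_m$ of size at most $b$. The controller remembers only a block, beginning with the one that contains $\emptyset$. In state $s$ with memory $u$, it finds the $\sigma\in D_u$ that maximizes $W(s,\sigma)$ and computes $(a,K')=\mathrm{Step}(s,\sigma)$. It performs $a$ and remembers the block $u'$ that contains $\mathrm{trim}(K')$.

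Let $\Phi(s,u)=\max_{\sigma\in D_u}W(s,\sigma)$. By Lemma 1,

$$\Phi(s,u)=W(s,\sigma)\le\mathbb E\big[r+W(s',\mathrm{trim}(K'))\big]\le\mathbb E\big[r+\Phi(s',u')\big].\tag{6}$$

Initially $\Phi\ge V_0$, so safety follows as in Theorem 1. In a deterministic instance, one simulated episode computes each $W(s,\sigma)$ exactly.

In a stochastic instance, estimate each $W(s,\sigma)$ from $M$ fresh simulated episodes, and maximize the estimate. By Hoeffding's lemma, each error is sub-Gaussian with variance proxy $\Delta^2/(4M)$. The largest of the $b$ absolute errors therefore has expectation at most $\delta=\Delta\sqrt{\ln(2b)/(2M)}$. In expectation, the chosen $\sigma$ falls short of $\Phi(s,u)$ by at most $2\delta$. Summing over at most $H$ steps bounds the loss by $2H\delta$. This is at most $\varepsilon$ when $M\ge2H^2\Delta^2\ln(2b)/\varepsilon^2$. **End of Proof.**

The controller does not need to recover the stack that it had. Any stack of at least equal value will do. For $m=1$, this is the idea of generalized policy improvement over a family closed under continuation (Barreto et al., 2017; Thakoor et al., 2022). The next theorem shows that this search through a block is essentially optimal.

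**Theorem 4** *Let $\mu(G)>1$. Suppose that an executor has $m$ memory states, makes at most $q$ simulator calls per step, and has loss at most $\Lambda/2-1$ from every state of every lock instance on $G$ with parameter $\Lambda$. Then*

$$m\,(q+1)\ge\frac{\mu(G)-1}{2n(n+1)}.$$

*In particular, this holds for every executor that is safe on deterministic instances.*

**Proof:** For some $\ell\ge1$, the set $E$ of trimmed stacks of length $\ell$ has at least $(\mu(G)-1)/n$ members. Let $\mathcal F_0$ consist of all sets with fewer than $\ell$ elements. For $\sigma\in E$, let $\mathcal F_\sigma=\mathcal F_0\cup\{\sigma\}$. These families are closed under subsets, and by Lemma 2 they all give the same tables. Each transition, real or simulated, depends on the family through at most one membership test.

Fix a memory state $u$ and the controller's random choices, and run it from $z$ in $I(\mathcal F_0)$. The run has at most $n+1$ steps, so it tests at most $(n+1)(q+1)$ sets. If $\sigma$ is not among them, then the run in $I(\mathcal F_\sigma)$ is identical. That run does not open $\sigma$, by (4) applied to $\mathcal F_0$.

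Let $p_\sigma$ be the probability of opening $\sigma$ in $I(\mathcal F_\sigma)$ from $x(K_\sigma,1)$. Every such run passes through $z$ with some memory state. Averaging over the random choices and summing over $u$ gives

$$\sum_{\sigma\in E}p_\sigma\le m(n+1)(q+1).$$

By (4), a run that opens $\sigma$ earns at most $\Lambda\ell$, and any other run earns at most $\Lambda(\ell-1)$. By (5), the loss exceeds $\Lambda(1-p_\sigma)-1$. The hypothesis therefore forces $p_\sigma>1/2$ for every $\sigma\in E$, and the bound follows. For the last claim, take $\Lambda=2$. **End of Proof.**

For deterministic instances with $H=2n+1$, Theorem 3 achieves $m(q+1)\le(4n+3)\mu(G)$ for every $m\le\mu(G)$. Hence, on every graph and at every such memory size, the best product of memory and simulation is $\mu(G)$ up to a factor polynomial in $n$.

Finally, suppose that nothing is hidden. A *succinct instance* is a deterministic instance given by $G$, by $H$ in unary, and by Boolean circuits for all of its components, including the transitions, the policy, and the tables. A *white-box executor* is a deterministic algorithm that receives this description and announces its number $m$ of memory states. Given the description and any pair $(s,u)$, it returns an action and a new memory state. Its *step time* bounds the running time of each of these operations.

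It is known that succinct planning problems may have no small good policy or plan at all, unless complexity classes collapse (Liberatore, 2004; Bäckström & Jonsson, 2012). Here a small hierarchical policy and its exact values are supplied, and the executor has only to match it.

We use the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001). It states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be decided in time $O(2^{(1-\varepsilon)v})$.

**Theorem 5** *(a) Assume SETH, and let $\varepsilon>0$. No white-box executor that is safe for succinct instances on the graphs $G_n$ can use at most $m_n$ memory states and step time $t_n\cdot\mathrm{poly}(\text{instance size})$, where $t_n\ge1$ and $m_nt_n\le\mu(G_n)^{1-\varepsilon}$ for all large $n$.*

*(b) A white-box executor with one memory state and polynomial step time that is safe for all succinct instances exists if and only if $\mathrm P=\mathrm{NP}$.*

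**Proof:** Let $\varphi$ be a CNF formula on $v$ variables, and put $n=v+1$. Identify assignments with subsets of $\{2,\ldots,n\}$. These are the $2^v$ trimmed stacks of $G_n$. For $1\le\ell\le v$, let $\mathcal F^\ell$ consist of all sets with fewer than $\ell$ elements, together with the satisfying assignments with exactly $\ell$ elements. Take $\Lambda=1$. By Lemma 2, a succinct description of $I(\mathcal F^\ell)$, including its tables, can be built in polynomial time.

Suppose that $\sigma$ satisfies $\varphi$ and $|\sigma|=\ell$. By (5), a safe executor earns more than $\ell-1$ from $x(K_\sigma,1)$. It must therefore pass through $z$, with some memory state $u$, and go on to open a set with at least $\ell$ elements. By (4), that set is a satisfying assignment.

This gives a test for satisfiability. First check the empty assignment. Then, for each $\ell$ and each memory state $u$, run the executor from $(z,u)$ in $I(\mathcal F^\ell)$ and check whether it opens a satisfying assignment. Each run has at most $n+1$ steps, so the total time is $m_nt_n\cdot\mathrm{poly}(|\varphi|)$. An executor as in (a) would decide CNF satisfiability in time $2^{(1-\varepsilon)v}\,\mathrm{poly}(|\varphi|)$, contradicting SETH. An executor as in (b) would decide it in polynomial time.

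Conversely, in a succinct instance, membership in $D(G)$ and the value $W(s,\sigma)$ are computable in polynomial time. If $\mathrm P=\mathrm{NP}$, then a $\sigma\in D(G)$ that maximizes $W(s,\sigma)$ can also be found in polynomial time. The controller of Theorem 3 with $m=1$ is then the required executor. **End of Proof.**

## 6 Concluding Remarks

This paper has determined how much of the call stack of a MAXQ hierarchy can safely be forgotten. The shallow subtasks at the root end of the stack can always be dropped. In the worst case, every remaining distinction between stacks is needed, however the value tables are used. A model allows memory to be exchanged for planning, but only at the rate achieved by searching through the forgotten stacks.

The cause is the context independence that makes MAXQ subtasks reusable. A subtask's tables say what it will earn, but not where it will leave the agent. The root's tables supply the missing value only for the subtasks that the root can call. For the others, the stack may be the only accessible record of a good way to continue.

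These are worst-case results for a given call graph, in which the primitive actions and terminal sets are chosen adversarially. A particular domain may need less memory, as Dietterich's successful use of polling on the Fickle Taxi task illustrates. It remains open to find the exact count when the designer also guarantees that certain subtasks have a single exit, and to close the polynomial gap between Theorems 3 and 4.
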